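\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\symd}{\mathbin{\triangle}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Kikuchi Hierarchy and the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For tensor PCA of even order, we give a short, self-contained proof of the detection and recovery theorems of Wein, El Alaoui and Moore for the Kikuchi hierarchy. The original proof of recovery uses the spectrum of the Johnson scheme and a Poincar\'e-type inequality on a slice of the hypercube. Ours uses the triangle inequality twice and the Cauchy--Schwarz inequality once.

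The algorithm is unchanged and the guarantee is stronger. For correlation $1-O(\epsilon)$ with the spike, the required signal strength scales as $\epsilon^{-1}$ instead of $\epsilon^{-4}$, and the level may be as large as $\epsilon n$ instead of $\epsilon^2 n$. The constants are explicit and independent of the order of the tensor.
\end{abstract}

\section{Introduction}

In a number of high-dimensional inference problems, a longer runtime can compensate for a weaker signal. A standard example is \emph{tensor PCA}~\cite{RM}, where the task is to find a vector $x_*\in\{\pm1\}^n$ from a noisy observation of $\lambda x_*^{\otimes p}$. The sum-of-squares hierarchy gives a tradeoff between $\lambda$ and runtime for this problem~\cite{HSS,BGL}. For even $p$, Wein, El Alaoui and Moore~\cite{WEM} matched this tradeoff with a family of spectral methods, the \emph{Kikuchi hierarchy}. Its $\ell$th level runs in time $n^{O(\ell)}$ and, for $\ell=o(n)$, succeeds once $\lambda\gg \ell^{1/2-p/4}n^{-p/4}\sqrt{\log n}$.

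The main results of~\cite{WEM} are a detection theorem and a recovery theorem. The first follows quickly from matrix concentration, and nearly all of the work goes into the second. The obstacle is that the signal part of the Kikuchi matrix has a vanishing relative spectral gap as $\ell$ grows. Perturbation theory therefore does not locate the leading eigenvector, and~\cite{WEM} instead extracts information about $x_*$ from many eigenspaces of the signal at once.

In this paper we show that these eigenspaces can be ignored. The Kikuchi matrix links $\ell$-sets that differ by $p/2$ swaps, while the rounding step looks at $\ell$-sets that differ by one swap. We pass from one to the other by observing that \emph{two sets which are one swap apart are both $p/2$ swaps away from some third set}. This leads to a one-page proof of the deterministic bound
\begin{equation}\label{eq:main}
1-\corr(\widehat x,x_*)^2\;\le\;\frac{4\ell}{n}+32\,\frac{\|Z\|_\op}{\lambda d_\ell},
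\end{equation}
where $\widehat x$ is the output of the algorithm, $Z$ is the noise part of the Kikuchi matrix, and $d_\ell$ is the degree of the underlying graph. We also include a short standard proof of the required bound on $\|Z\|_\op$, so that both theorems are proved without quoting any outside result. We do not revisit the extensions in~\cite{WEM} to odd $p$ and to XOR refutation.

\section{Preliminaries and Prior Work}

\subsection{Notation}

Throughout, $p=2q\ge2$ is even and $\ell$ is an integer with $q\le\ell\le n-q$. The letters $S,T$ denote $\ell$-element subsets of $[n]=\{1,\dots,n\}$, and sums over $S,T$ run over ordered pairs. We call $S$ and $T$ \emph{neighbors} if their symmetric difference $S\symd T$ has size $p$. The number of $\ell$-sets and the number of neighbors of each are
\[
N=\binom n\ell \qquad\text{and}\qquad d_\ell=\binom{\ell}{q}\binom{n-\ell}{q}.
\]
We write $x^E=\prod_{i\in E}x_i$ and $\corr(x,y)=|\langle x,y\rangle|/(\|x\|\|y\|)$. The all-ones vector is $\One$, and $\|\cdot\|_\op$ and $\|\cdot\|_F$ are the operator and Frobenius norms. A \emph{leading eigenvector} of a symmetric matrix is any unit eigenvector for its largest eigenvalue $\lambda_{\max}$.

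\subsection{The Spiked Tensor Model}

The algorithms read only the tensor entries with distinct indices. These are
\[
Y_E=\lambda x_*^E+G_E,\qquad E\subseteq[n],\quad |E|=p,
\]
where $\lambda\ge0$ and the $G_E$ are i.i.d.\ $\mathcal N(0,1)$, independent of $x_*$. We denote the law of this model by $\PP_\lambda$. In the \emph{Rademacher-spiked} model $x_*$ is uniform on $\{\pm1\}^n$. Our bounds hold for each fixed $x_*\in\{\pm1\}^n$, and hence for that model.

\subsection{Earlier Analyses of Recovery}\label{sec:prior}

The proof in~\cite{WEM} diagonalizes the signal matrix using the Johnson scheme, expresses its eigenvalues as Eberlein polynomials, and proves that they decay. It then truncates the leading eigenvector to the top eigenspaces, bounds the effect of truncation on the rounding, applies a Poincar\'e-type inequality of Filmus~\cite{Filmus}, and optimizes the cutoff. Kothari and Xu~\cite{KX} sharpen the bound on the noise and reuse this analysis for recovery.

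Several related results concern other matrices, models or rounding procedures. Hastings~\cite{Hastings} studies a bosonic variant of the Kikuchi matrix. Its rotation invariance, which the matrix of~\cite{WEM} lacks, makes the signal diagonal and gives a short analysis of a randomized rounding followed by boosting. Kothari~\cite{Kothari} obtains exact recovery for planted XOR from a semidefinite program, by an argument based on the Johnson eigenspaces.

The two works closest to ours also treat planted XOR. Fontana et al.~\cite[Section~4.1]{Fontana} reduce weak recovery to a comparison between the quadratic forms of the $q$-swap and one-swap graphs, which they carry out with Eberlein polynomials. Schmidhuber and Hastings~\cite[Section~3.5 and Theorem~4.10]{SH} use \emph{down operators}, which sum a vector over supersets, to convert constant signal energy into constant overlap between the spike and a one-particle density matrix. Without any eigengap assumption, they then extract a list of candidates, validate it on a fresh sample, and finish with a majority vote.

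We share with these works the plan of converting signal energy directly into overlap, and we compare the same two forms as~\cite{Fontana}. Our contribution is to make the comparison using three sets and a random permutation. This needs no eigenvalue formulas and no operators between levels, and it creates no error terms that depend on $p$. It is an instance, with paths of length two, of the comparison method of Diaconis and Saloff-Coste~\cite{DSC}. The Cauchy--Schwarz bound~\eqref{eq:frob} below comes from~\cite{WEM}, and we reprove it.

\section{Main Results}

We first recall the two matrices and the two algorithms of~\cite{WEM}.

\paragraph{The symmetric difference matrix.} This is the $N\times N$ matrix $M$, also called the Kikuchi matrix, with $M_{S,T}=Y_{S\symd T}$ if $S$ and $T$ are neighbors and $M_{S,T}=0$ otherwise.

\paragraph{The voting matrix.} For $v\in\RR^N$, this is the symmetric $n\times n$ matrix $V(v)$ with zero diagonal and
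\begin{equation}\label{eq:voting}
V_{ij}(v)=\frac12\sum_{S\symd T=\{i,j\}}v_Sv_T
=\sum_{\substack{R\subseteq[n]\setminus\{i,j\}\\ |R|=\ell-1}}v_{R\cup\{i\}}\,v_{R\cup\{j\}}
\qquad (i\ne j).
\end{equation}

\begin{algorithm}[Detection]\label{alg:det}
Declare that a spike is present if $\lambda_{\max}(M)\ge\lambda d_\ell/2$.
\end{algorithm}

\begin{algorithm}[Recovery]\label{alg:rec}
Take a leading eigenvector $v$ of $M$, and return a leading eigenvector $\widehat x$ of $V(v)$.
\end{algorithm}

Both theorems below hold for every even $p\ge2$ and every $\ell\in[p/2,n-p/2]$. They are proved in Section~\ref{sec:analysis}. The first is the detection theorem of~\cite{WEM}, and the second strengthens the recovery theorem.

\begin{theorem}\label{thm:det}
For every $\lambda\ge0$, each of the probabilities
\[
\PP_0\big(\lambda_{\max}(M)\ge\lambda d_\ell/2\big)
\qquad\text{and}\qquad
\PP_\lambda\big(\lambda_{\max}(M)\le\lambda d_\ell/2\big)
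\]
is at most $2n^\ell e^{-\lambda^2d_\ell/8}$. In particular, both error probabilities of Algorithm~\ref{alg:det} tend to zero when $\lambda^2d_\ell/8-\ell\log n\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:rec}
For every $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the output of Algorithm~\ref{alg:rec} satisfies
\[
\corr(\widehat x,x_*)^2\;\ge\;1-\frac{4\ell}{n}-\frac{64}{\lambda}\sqrt{\frac{\log(n^\ell/\delta)}{d_\ell}}.
\]
In particular, let $c_0=11$ and $\epsilon>0$. If $\ell\le n\epsilon$ and $\lambda\ge c_0\epsilon^{-1}\sqrt{\log(n^\ell/\delta)/d_\ell}$, then $\corr(\widehat x,x_*)\ge1-c_0\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
The recovery theorem of~\cite{WEM} asserts this last conclusion, for some absolute constant $c_0$, when $\ell\le n\epsilon^2$ and $\lambda\ge c_0\epsilon^{-4}\sqrt{\log(n^\ell/\delta)/d_\ell}$. For $\epsilon\le1$ these hypotheses imply ours, and for $\epsilon>1$ the conclusion is trivial. So Theorem~\ref{thm:rec} contains that theorem in full.
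\end{remark}

\section{Motivating the Proof}

Suppose that $x_*=\One$. The signal part of $M$ is then a multiple of the adjacency matrix of the neighbor graph. When the noise is small, the leading eigenvector $v$ nearly maximizes the corresponding quadratic form, which means that $v_S\approx v_T$ on average over neighbors $S,T$.

It does not follow that $v$ is nearly constant. Let $y\in\{\pm1\}^n$ have $\epsilon n$ negative entries and consider $v_S=y^S/\sqrt N$. At most a fraction $p\epsilon$ of neighboring pairs disagree. However, for large $n$ the correlation of $v$ with the constant vector is about $(1-2\epsilon)^\ell$, which is tiny if $\epsilon\ell$ is large.

The rounding step needs much less than a nearly constant $v$. The entries of $V(v)$ sum to nearly their maximum as soon as $v_S\approx v_T$ on average over pairs that are one swap apart. Such pairs have a common neighbor, so this follows from the triangle inequality. An estimate of $\|V(v)\|_F$ then forces $V(v)$ to be close to a multiple of $\One\One^\top$.

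\section{Analysis of the Algorithms}\label{sec:analysis}

As in~\cite{WEM}, we may assume that $x_*=\One$. Indeed, let $D=\diag((x_*^S)_S)$ and $\Delta=\diag(x_*)$. Replacing $Y_E$ by $x_*^EY_E$ turns the spike into $\One=\Delta x_*$ and preserves the law of the noise. Since $x_*^Sx_*^T=x_*^{S\symd T}$, it replaces $M$ by $DMD$, the vector $v$ by $Dv$, the matrix $V(v)$ by $V(Dv)=\Delta V(v)\Delta$, and $\widehat x$ by $\Delta\widehat x$. The eigenvalues and the correlation are unchanged.

We can therefore write $M=\lambda X+Z$, where $X_{S,T}=1$ and $Z_{S,T}=G_{S\symd T}$ for neighbors $S,T$, and all other entries are zero. Every row of $X$ sums to $d_\ell$, so testing $M$ on the constant unit vector gives
\begin{equation}\label{eq:test}
\lambda_{\max}(M)\ge\lambda d_\ell-\|Z\|_\op.
\end{equation}

\subsection{Proof of Strong Detection}

The following bound is obtained in~\cite{WEM} from the general inequality for matrix Gaussian series~\cite{Oliveira,Tropp}. For this matrix it also follows directly from the classical moment method with pairings; compare~\cite{Buchholz} and~\cite[Section~2.2]{KX}.

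\begin{lemma}\label{lem:noise}
For all $t\ge0$, we have $\PP(\|Z\|_\op\ge t)\le2Ne^{-t^2/(2d_\ell)}$.
\end{lemma}

\begin{proof}
The trace of $Z^{2k}$ is the sum of $G_{E_1}\cdots G_{E_{2k}}$ over closed walks $S_0,\dots,S_{2k}$ in the neighbor graph, where $E_j=S_{j-1}\symd S_j$ is the label of step $j$. The $r$th moment of a standard Gaussian is the number of pairings of $r$ points. By independence, $\EE[G_{E_1}\cdots G_{E_{2k}}]$ is thus the number of pairings of the $2k$ steps in which paired steps have equal labels.

Fix $S_0$ and one of the $(2k)!/(2^kk!)$ pairings, and build a compatible walk step by step. The earlier step of each pair has $d_\ell$ choices. The later step has at most one, because its label is known and $S_j=S_{j-1}\symd E_j$. Hence $\EE\tr Z^{2k}\le Nd_\ell^k\,(2k)!/(2^kk!)$, and
\[
\EE\cosh(\theta\|Z\|_\op)\le\sum_{k\ge0}\frac{\theta^{2k}\,\EE\tr Z^{2k}}{(2k)!}\le Ne^{\theta^2d_\ell/2}.
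\]
Now take $\theta=t/d_\ell$ and apply Markov's inequality, using $\cosh(\theta t)\ge e^{\theta t}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Each of the two events implies $\|Z\|_\op\ge\lambda d_\ell/2$: the first because $M=Z$ under $\PP_0$, and the second by~\eqref{eq:test}. Apply Lemma~\ref{lem:noise} and $N\le n^\ell$.
\end{proof}

\subsection{Proof of Strong Recovery}

We use the triangle inequality in the following form.

\begin{lemma}\label{lem:triangle}
In a real inner product space, let $\|a\|=\|b\|=1$ and $\|c\|\le1$. If $\langle a,c\rangle\ge1-\gamma$ and $\langle b,c\rangle\ge1-\gamma$, then $\langle a,b\rangle\ge1-4\gamma$.
\end{lemma}

\begin{proof}
Both $\|a-c\|^2$ and $\|b-c\|^2$ are at most $2\gamma$, so $2-2\langle a,b\rangle=\|a-b\|^2\le8\gamma$.
\end{proof}

The next proposition contains the whole analysis of the rounding step.

\begin{proposition}\label{prop:round}
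Let $\eta\ge0$, and let $v\in\RR^N$ be a unit vector with $v^\top Xv\ge(1-\eta)d_\ell$. Then every leading eigenvector $\widehat x$ of $V=V(v)$ satisfies
\[
\corr(\widehat x,\One)^2\ge1-16\eta-\frac{4\ell}{n}.
\]
\end{proposition}

\begin{proof}
The claim is trivial unless $4\ell<n$, so we may assume that $\ell+q+1\le n$.

\medskip\noindent\emph{Step 1: from $q$ swaps to one swap.} Consider the three $\ell$-sets
\[
A=\{1\}\cup\{3,\dots,\ell+1\},\qquad B=\{2,\dots,\ell+1\},\qquad C=\{q+2,\dots,q+\ell+1\}.
\]
We have $A\symd B=\{1,2\}$. Also $|A\cap C|=|B\cap C|=\ell-q$, so $C$ is a neighbor of both $A$ and $B$.

Let $\pi$ be a uniformly random permutation of $[n]$, and define the random variables $f_S=\sqrt N\,v_{\pi(S)}$. They satisfy $\EE f_S^2=1$. The image under $\pi$ of a pair of $\ell$-sets is uniform among the ordered pairs whose symmetric difference has the same size. There are $Nd_\ell$ such pairs for size $p$, and $N\ell(n-\ell)$ for size $2$. Summing~\eqref{eq:voting} over $i\neq j$ gives $\One^\top V\One=\sum_{|S\symd T|=2}v_Sv_T$, and therefore
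\begin{equation}\label{eq:moments}
\EE[f_Af_C]=\EE[f_Bf_C]=\frac{v^\top Xv}{d_\ell},
\qquad
\EE[f_Af_B]=\frac{\One^\top V\One}{\ell(n-\ell)}.
\end{equation}
Lemma~\ref{lem:triangle}, applied to $f_A,f_B,f_C$ with the inner product $\EE[fg]$, shows that $\EE[f_Af_B]\ge1-4\eta$. In terms of the unit vector $u=\One/\sqrt n$, this gives
\begin{equation}\label{eq:overlap}
\frac{u^\top Vu}{\ell}\ge\Big(1-\frac\ell n\Big)(1-4\eta)\ge1-\gamma,
\qquad\text{where }\gamma=4\eta+\frac\ell n.
\end{equation}

\medskip\noindent\emph{Step 2: the size of $V$.} Let $w_i=\sum_{S\ni i}v_S^2$, so that $\sum_iw_i=\ell$. Cauchy--Schwarz applied to the last sum in~\eqref{eq:voting} gives $V_{ij}^2\le w_iw_j$. Summing over $i$ and $j$, we get
\begin{equation}\label{eq:frob}
\|V\|_F\le\ell.
\end{equation}

\medskip\noindent\emph{Step 3: the leading eigenvector.} Apply Lemma~\ref{lem:triangle} again, now with the Frobenius inner product and
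\[
a=\widehat x\widehat x^\top,\qquad b=uu^\top,\qquad c=V/\ell.
\]
Its hypotheses hold by~\eqref{eq:overlap}, \eqref{eq:frob} and $\widehat x^\top V\widehat x\ge u^\top Vu$. We conclude that $\langle\widehat x,u\rangle^2=\langle a,b\rangle\ge1-4\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
By~\eqref{eq:test}, a leading eigenvector $v$ of $M$ satisfies
\[
\lambda\,v^\top Xv=\lambda_{\max}(M)-v^\top Zv\ge\lambda d_\ell-2\|Z\|_\op.
\]
Proposition~\ref{prop:round} with $\eta=2\|Z\|_\op/(\lambda d_\ell)$ now gives~\eqref{eq:main}. By Lemma~\ref{lem:noise}, we have $\|Z\|_\op\le2\sqrt{d_\ell\log(n^\ell/\delta)}$ except with probability at most $2n^\ell(\delta/n^\ell)^2\le\delta$. This proves the first claim. The second follows because $\corr\ge\corr^2$ and $4+64/11\le11$.
\end{proof}

\begin{remark}
It is noted in~\cite{WEM} that one may instead use eigenvalues that are largest in absolute value. Our proof covers this variant with the same constants. The inequality~\eqref{eq:test} then gives $|v^\top Xv|\ge(1-\eta)d_\ell$. If $v^\top Xv<0$, replace $f_C$ by $-f_C$ in Step~1. If $\widehat x^\top V\widehat x<0$, replace $a$ by $-a$ in Step~3.
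\end{remark}

\section{Extensions}

\subsection{Vectors with Small Signal Energy}

Proposition~\ref{prop:round} is informative when $v^\top Xv/d_\ell$ is close to $1$. The weak recovery arguments of~\cite{Fontana,SH} start from a vector for which this ratio is only a positive constant. Step~1 extends to that regime if we use many sets in place of $A$ and $B$. The resulting bound is quadratic in the energy, whereas that of~\cite{Fontana} is linear.

\begin{proposition}
Suppose that $\ell+q<n$. Every unit vector $v\in\RR^N$ satisfies
\[
\frac{\One^\top V(v)\One}{\ell(n-\ell)}\;\ge\;\Big(\frac{v^\top Xv}{d_\ell}\Big)^2-\frac1{n-\ell-q}.
\]
\end{proposition}

\begin{proof}
Call the left side $\rho$, and let $\tau=v^\top Xv/d_\ell$. In the notation of Step~1, put $R=A\cap B$. There are $m=n-\ell-q+1\ge2$ elements $i$ outside $R\cup C$. The corresponding sets $R\cup\{i\}$ are all neighbors of $C$, and any two are one swap apart. Let $F$ be the sum of $f_{R\cup\{i\}}$ over these $i$. Computing as in~\eqref{eq:moments} and applying Cauchy--Schwarz,
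\[
m^2\tau^2=(\EE[Ff_C])^2\le\EE F^2=m+m(m-1)\rho.
\]
Hence $\rho\ge(m\tau^2-1)/(m-1)\ge\tau^2-1/(m-1)$.
\end{proof}

\subsection{Removing the Logarithmic Factor}

Since~\eqref{eq:main} is deterministic, any bound on the noise can be inserted into it. Kothari and Xu~\cite[Theorem~1.8]{KX} show that for fixed even $p\ge4$ there is a constant $\kappa>0$ such that, for $\ell<n^\kappa$, we have $\|Z\|_\op=O_p\big((n\ell)^{p/4}\sqrt\ell\big)$ with probability $1-o(1)$. For $\ell\le n/4$ we have $d_\ell=\Theta_p\big((n\ell)^{p/2}\big)$, so on the same event
\[
1-\corr(\widehat x,x_*)^2\le\frac{4\ell}{n}+O_p\big(\lambda^{-1}\ell^{1/2-p/4}n^{-p/4}\big).
\]
For even orders in this range of $\ell$, this improves the factor $\epsilon^{-4}$ in their recovery guarantee~\cite[Theorem~1.14]{KX} to $\epsilon^{-1}$.

\section{Conclusion}

The recovery guarantee for the Kikuchi hierarchy follows from two properties of the neighbor graph: it is invariant under permutations of $[n]$, and sets that are one swap apart have a common neighbor. Both can be checked without diagonalizing the signal matrix. The same argument may therefore be useful for other lifted spectral methods, where the spectrum of the signal is not known explicitly.

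\end{document}
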